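# Ruling Out Hidden Escapes: Certified Best-of-$N$ Forecasts and a Glass Transition in the Trap Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast of Best-of-$N$ jailbreaking starts from an audit of $P$ prompts, $n$ augmentations per prompt and $m$ completions per augmentation. It predicts an attack with $N\gg n$ augmentations and $M$ completions of each. In the worst case this is impossible once $N$ reaches order $n\log P$, so longer forecasts have relied on a fitted law. We show that repeated completions let the audit itself prove such a forecast. We construct confidence intervals that are valid for every population under i.i.d. sampling, and determine when they can be short under Biroli's trap model.

Fix the temperature $T$, let all saddle rates be at least a fixed $\beta>0$, and take $P,N/n\to\infty$ with $m\ge\log P$. If $n\ge5$ and $\theta=(n-1)\beta T>1$, the width can vanish uniformly over these populations exactly when $N=o(nP)$ and $NM=o(nm\log P)$. At $\theta=1$ there is a glass transition. Below it, for fixed $n\ge5$ and sufficiently many completions, the largest certifiable budget is $P^{1/(2-\theta)+o(1)}$. We also give an explicit finite-sample interval whose width has optimal order under a within-prompt moment condition, once $n$ and $nm/(NM)$ exceed polylogarithmic thresholds.

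| Augmentations per prompt | $\theta=(n-1)\beta T$ | Budgets that can be certified |
|---|---|---|
| $n=2$ | any | none |
| $n\ge3$, fixed | $\theta\le1$ (glass) | exactly $N=o(P^{1/(2-\theta)})$ |
| $n\ge3$ | $\theta>1$ (liquid) | exactly $N=o(nP)$ |

Table 1: **The phase diagram.** Prompts share one saddle rate $\beta$ and have arbitrary baseline barriers. Here $P,N/n\to\infty$ and $m\ge\max(NM,\log P)$. With $m=M=1$, even a consistent point estimate needs $N=o(\min(n^2,n\log P))$.

## 1 Introduction

A Best-of-$N$ (BoN) attacker (Hughes et al., 2024) needs one success among many random attempts. A defender must therefore know the success rate at budgets far above those tested. The usual approach is to fit a law and extrapolate. In the trap model of Biroli (2026), augmentation $a$ of prompt $b$ produces an unsafe completion with probability

$$p_{b,a}=\min\big(1,\;e^{-\alpha_b-\eta_{b,a}/T}\big),\qquad \eta_{b,a}\sim{\rm Exp}[\beta_b].\tag{1}$$

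Here $\alpha_b$ is a baseline barrier and $\eta_{b,a}$ is a saddle height with exponential rate $\beta_b$. Write $\nu$ for the law of $p$ across the augmentations of a prompt, and $\nu(f)$ for the corresponding average of $f$. The quantity to forecast is the attack failure rate

$$S={\rm AFR@}(N,M)=\mathbb E\Big[\nu\big((1-p)^M\big)^N\Big],\tag{2}$$

where $\mathbb E$ averages over prompts. Fitted on $100$ augmentations per prompt, the model predicts $S$ well up to $N=10^4$.

A good fit does not exclude *hidden escapes*: rare augmentations that are far more dangerous than the ones observed. Zhang et al. (2026) proved that, with one completion per augmentation, $S$ can be estimated consistently over all populations only if $N=o(\min(n^2,n\log P))$. Further completions do not help in the worst case, since $p$ may take only the values $0$ and $1$. It would seem that a defender must either trust a model or stop near $n\log P$.

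We prove that there is a third option. We require an interval that is correct for every population, and ask that it be short when the trap model happens to hold. Two mechanisms make this possible. First, the joint law of $p$ at five augmentations forces every competing explanation to have the trap form too. Second, the search for hidden escapes can be pooled across prompts, so that all $nP$ audited augmentations count as evidence. With enough completions, and above a critical temperature, the factor $\log P$ becomes $P$.

Earlier work is discussed in Section 2. Section 3 defines the audit and gives an explicit interval, Section 4 states the phase diagram, and Section 5 draws consequences for evaluation. All proofs are in the appendices.

## 2 Background and related work

*Best-of-$N$ forecasts.* Fitted laws for repeated sampling include power laws (Hughes et al., 2024), Beta mixtures (Kazdan et al., 2025; Feng et al., 2026) and glassy models (Halder et al., 2026; Biroli, 2026). Jones et al. (2025) measure the success probability of individual queries and extrapolate its upper tail. We share their idea that small probabilities carry more information than binary outcomes. These forecasts depend on the assumed law being right beyond the data.

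*Limits of extrapolation.* Singh and Singh (2026) study what a fixed number of attempts can identify. The closest result to ours is the sharp horizon $\min(n^2,n\log P)$ of Zhang et al. (2026), whose logarithm also appears in unseen-species prediction (Orlitsky et al., 2016). When $m=M=1$ this limit holds even within the trap model, because $\nu(p)$ sweeps $[0,1)$ as $\alpha_b$ varies. Our condition on the number of completions adapts their polynomial and moment-matching methods. The horizon $nP$ and the transition are new.

*Rigidity and adaptive intervals.* Vandermeulen and Scott (2019) show that a few observations per group can determine a finite mixture. Newman (2026) extends this to general mixing laws and arbitrary competitors. The three-point part of our Lemma 4 is essentially his example of uniform laws with a random endpoint. Rigidity alone does not control Eq. (2), which is sensitive to events of probability $1/N$. Requiring coverage everywhere and short length on a subclass follows Cai and Low (2004). The device of planting a rare large value goes back to Bahadur and Savage (1956).

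*Glassy systems.* In Bouchaud's (1992) model the mean escape time $\mathbb E\,e^{\eta/T}$ diverges for $T\le T_g=1/\beta$. Our transition occurs at $T_g/(n-1)$, where the same divergence sets in for the lowest of $n-1$ saddles.

## 3 The audit model

We work in the following setting.

- **Population.** A prompt is any probability law $\nu$ on $[0,1]$. A population $\Pi$ is any law of $\nu$.
- **Audit.** We draw $P$ prompts independently from $\Pi$. For each we draw $n$ independent values of $p$ from $\nu$. For each value we observe $m$ independent ${\rm Bernoulli}(p)$ verdicts. An unsafe verdict is called a *hit*. The values of $p$ are not observed.
- **Certificate.** Fix $\delta\in(0,1/4]$. A certificate is an interval $I$, computed from the verdicts, that contains $S$ with probability at least $1-\delta$ under **every** population.

Our first certificate simulates $N$ augmentations by amplifying the success probabilities of fewer, and accounts separately for amplified values that exceed one. The product of random length below is a binomial version of the Poisson estimator (Beskos et al., 2006).

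Assume $P\ge2$, $N\ge n\ge2$ and $m\ge M$. Put $n'=\lfloor n/2\rfloor$ and $s=2N/n'$. Form $r=\lfloor m/M\rfloor$ disjoint rounds of $M$ verdicts for augmentation $a$, and let $\hat h_a$ be the fraction of rounds with a hit. Define

$$A_a=\min(1,s\hat h_a),\qquad B_a=\frac{(s\hat h_a-1)_+}{s-1}.$$

With $J\sim{\rm Binomial}(N,1/s)$, compute for each prompt

$$U=\mathbb E_J\prod_{a\le\min(J,n')}(1-A_a),\qquad V=U\Big[1-\prod_{a=n'+1}^{2n'}(1-B_a)\Big].$$

Both lie in $[0,1]$. Let $\bar U,\bar V$ be their averages over prompts, and set $\varepsilon=e^{-n'/6}$ and $\lambda^2=\log(4/\delta)/P$. The interval is

$$I_1=\Big[(1-\varepsilon)\big(\sqrt{\bar U}-\lambda\big)_+^2-\tfrac s2\big(\sqrt{\bar V}+\lambda\big)^2,\;\;\big(\sqrt{\bar U}+\lambda\big)^2\Big].\tag{3}$$

For $K\ge1$, call a prompt *$K$-tame* if $\nu(p^j)\le j!\,K^{j-1}\nu(p)^j$ for all $j\ge1$. A prompt obeying Eq. (1) is tame with $K=1+1/(\beta_bT)$, because then $p\le K\nu(p)$. The Beta "soft wall" used in Biroli's fits is tame with the same $K$, because it satisfies $\nu(p^j)/\nu(p)^j\le\prod_{i<j}(1+i/(\beta_bT))$.

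**Theorem 1 (explicit certificate).**

(a) *The interval $I_1$ is a certificate.*

(b) *Suppose that all prompts are $K$-tame, $n\ge360K\log^2(NP)$ and $nm\ge36NM\log(NP)$. Then*

$$\mathbb E|I_1|\le C_\delta\Big(\sqrt{S/P}+\frac N{nP}\Big).$$

(c) *There is an absolute $c>0$ such that every certificate $I$, for every $m$, satisfies $\mathbb E|I|\ge cS\min(1,N/(nP))$ at every population. For each $S\in[N/(nP),1/2]$ there is also a population of $1$-tame prompts with failure rate $S$ at which $\mathbb E|I|\ge c(\sqrt{S/P}+N/(nP))$.*

The term $\sqrt{S/P}$ is the sampling error of running the full attack on the $P$ prompts. Under (b), with $S$ of order one, extrapolation therefore costs only a constant factor in width up to $N\asymp n\sqrt P$.

## 4 The certification horizon

We now ask how small the audit can be. Call a prompt obeying Eq. (1), with $\alpha_b\in(-\infty,\infty]$, a *trap prompt*, and put $\tau_b=\beta_bT$. For a fixed $\tau>0$ we consider three classes.

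- $\mathcal T_{\ge\tau}$ contains all populations of trap prompts with $\tau_b\ge\tau$. The joint law of $(\alpha_b,\beta_b)$ is otherwise arbitrary.
- $\mathcal T_{=\tau}$ is the subclass in which every $\tau_b$ equals $\tau$.
- $\mathcal G$ is Biroli's five-parameter family, in which $(\alpha_b,\log\beta_b)$ is Gaussian. The mean $\mu_\alpha$ of $\alpha_b$ is arbitrary. The other four parameters and $T$ are fixed.

Let $n,m,N,M$ depend on $P$. A class is *certifiable* if some sequence of certificates has $\sup_\Pi\mathbb E_\Pi|I|\to0$, with the supremum taken over that class.

**Theorem 2 (horizon and transition).** *Let $P\to\infty$, $N/n\to\infty$ and $m\ge\log P$. Put $\theta=(n-1)\tau$.*

(a) **Liquid phase.** *Let $\theta>1$. The class $\mathcal T_{\ge\tau}$ for $n\ge5$, and the class $\mathcal T_{=\tau}$ for $n\ge3$, are certifiable if and only if*

$$N=o(nP)\qquad\text{and}\qquad NM=o(nm\log P).\tag{4}$$

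(b) **Glass phase.** *Let $n\ge3$ be fixed and $\theta\le1$. However large $m$ is, neither class is certifiable unless*

$$N^{2-\theta}=o(P).\tag{5}$$

*If $m\ge NM$, then Eq. (5) is sufficient for $\mathcal T_{=\tau}$. If $n\ge5$ and $m\ge MN^{1+1/\tau}$, then $N^{2-\theta}\le P^{1-\epsilon}$ is sufficient for $\mathcal T_{\ge\tau}$, for any fixed $\epsilon>0$.*

(c) **Five-parameter law.** *If $n\ge5$ and $NM=o(nm\log P)$, then $\mathcal G$ is certifiable if and only if $N=o(nP)$.*

(d) **Two augmentations.** *If $n=2$, then $\mathcal T_{=\tau}$ is not certifiable.*

*One certificate, which does not depend on $\tau$ or on the class, attains all the positive statements.*

For fixed $n\ge5$, saddle rates at least $\beta$, and enough completions, the horizon is thus $P^{\gamma+o(1)}$ with

$$\gamma=\frac1{\max(1,\,2-T/T_c)},\qquad T_c=\frac1{(n-1)\beta}.\tag{6}$$

**The physical picture.** Take $M=1$. A hidden escape that matters at budget $N$ can have $p$ of order one and frequency $1/N$. In the audit it appears as a prompt with one very successful augmentation and $n-1$ others at $p\approx1/N$. An ordinary easy prompt produces the same pattern when $n-1$ of its saddles all exceed $T\log N$, which has probability $N^{-\theta}$.

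For $\theta>1$ this background is rarer than the signal, and $P\gg N$ prompts suffice. For $\theta<1$ the signal count $P/N$ must exceed the background fluctuation $\sqrt{PN^{-\theta}}$, which is Eq. (5). The family $\mathcal G$ has no transition because its fixed spread leaves too few easy prompts alongside the hard ones.

The difficulty in the glass phase is to subtract the background without assuming the model. Let $Q_j$ and $H_j$ be the probabilities that an augmentation of a given prompt has no hit, and exactly one hit, in $j\ge2$ completions. A trap prompt with wall $W=\min(1,e^{-\alpha_b})$ satisfies

$$H_j=\tau_b\big[Q_j-(1-W)^j\big].\tag{7}$$

When $\tau_b=\tau$, the weight $(H_j-\tau Q_j)^2$ almost vanishes on easy trap prompts. It is nonnegative for every $\nu$, and bounded below on every $\nu$ that looks hard. Weighting the search by this square removes the background and keeps validity.

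## 5 Safety consequences

**What repeated completions buy.** Under the conditions of Theorem 1(b), width $\epsilon$ is reached with $P\asymp\epsilon^{-2}$ and $n\asymp\epsilon N$. This uses order $N/\epsilon$ augmentations, against $N/\epsilon^2$ for direct measurement. By Theorem 1(c) this is optimal when $S$ is of order one. The gain matters when augmentations are costly, as with long prefills or model-written rewrites.

**What they cannot buy.** The second condition in Eq. (4) limits the saving in completions per prompt to a factor below $\log P$. The two populations that prove this limit are both trap populations with the same known $\beta$.

**Reading an existing forecast.** Biroli's main grid has $P=400$, $n=100$ and $m=300$. His target $N=10^4$ is far beyond $n\log P\approx600$. It is below both $nP=4\times10^4$ and $nm\log P\approx1.8\times10^5$. It thus lies within the scales of Eq. (4), but near the first. Escapes with $p=1$ and frequency $1/(nP)$ would be absent from that grid with probability about $0.37$, and would lower $S$ by $22\%$.

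**Choosing the depth.** Over the trap classes, the linear horizon requires $n>1+1/(\beta T)$. Colder decoding therefore calls for more augmentations per prompt, and additional completions cannot replace them.

## 6 Conclusion

When the trap model holds and enough completions are sampled, a long-range forecast need not assume it. Five augmentations per prompt can exclude every alternative that changes the answer. In the liquid phase the horizon is the total number of audited augmentations. In the glass phase easy prompts imitate hidden escapes, and the exponent falls according to Eq. (6).

### Ethics statement

*Limitations.* Coverage refers to the sampled population, with the same judge, temperature and i.i.d. augmentation kernel as the attack. Iterative attacks are not covered. Theorem 2 is asymptotic, and we give no efficient algorithm for its certificate. The interval of Theorem 1 is easy to compute, but its length guarantee has large constants and does not apply to Biroli's grid. In the glass phase we do not determine the horizon with fewer completions than stated, and for unequal rates we determine only its exponent. We do not know whether three or four augmentations suffice for unequal rates.

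*Ethical concerns.* The results concern the evaluation of a known attack and provide no new attack method.

### Reproducibility statement

No experiments were run. The grid sizes in Section 5 come from Biroli (2026).

## References

- Bahadur, Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Beskos, Papaspiliopoulos, Roberts, Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.
- Biroli (2026). Escaping alignment: a physical trap model of Best-of-$N$ jailbreaking. arXiv:2609.32116.
- Bouchaud (1992). Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France* 2.
- Cai, Low (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.
- Feng et al. (2026). Statistical estimation of adversarial risk in large language models under Best-of-N sampling. arXiv:2601.22636.
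- Halder, Banerjee, Pehlevan (2026). Jailbreak scaling laws for large language models: polynomial-exponential crossover. arXiv:2603.11331.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Hughes et al. (2024). Best-of-N jailbreaking. arXiv:2412.03556.
- Jones et al. (2025). Forecasting rare language model behaviors. arXiv:2502.16797.
- Kazdan et al. (2025). Efficient prediction of pass@k scaling in large language models. arXiv:2510.05197.
- Newman (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.
- Orlitsky, Suresh, Wu (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Singh, Singh (2026). What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245.
- Vandermeulen, Scott (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Zhang, Wen, Chen (2026). Statistical limits and adaptive estimation of pass@$N$. arXiv:2612.08876.

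## A The explicit certificate

This appendix proves Theorem 1(a) and (b). For the mean $\bar X$ of $P$ i.i.d. variables in $[0,1]$, Hoeffding's (1963) relative-entropy bound and ${\rm kl}(x\|x')\ge(\sqrt x-\sqrt{x'})^2$ give

$$\Pr\big(|\sqrt{\bar X}-\sqrt{\mathbb EX}|>\lambda\big)\le2e^{-P\lambda^2}.\tag{8}$$

**Coverage.** Condition on $\nu$. Put $q=\nu(1-(1-p)^M)$, $x=\mathbb EA_a$, $z=\mathbb EB_a$ and $u=\mathbb EU$. Since $sq=x+(s-1)z$ and $x\le1$,

$$(1-x/s)(1-z)\le1-q\le1-x/s.$$

We have $(1-x/s)^N=\mathbb E(1-x)^J$ and $u=\mathbb E(1-x)^{\min(J,n')}\ge(1-x)^{n'}$. As $\mathbb EJ=n'/2$, Chernoff's bound gives $\Pr(J>n')\le\varepsilon$. Hence

$$(1-\varepsilon)u\le(1-x/s)^N\le u.\tag{9}$$

Bernoulli's inequality gives $(1-z)^N\ge1-\frac s2[1-(1-z)^{n'}]$. Independence of the two halves gives $\mathbb EV=u[1-(1-z)^{n'}]$. Combining these bounds and averaging over $\nu$,

$$(1-\varepsilon)\,\mathbb EU-\tfrac s2\,\mathbb EV\le S\le\mathbb EU.\tag{10}$$

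Applying Eq. (8) to $U$ and $V$ proves (a).

**Length.** Put $\mathcal L=\log(NP)>1$. Since $n'\ge n/3$ and $r\ge m/(2M)$, the hypotheses give $n'\ge120K\mathcal L^2$ and $r\ge3s\mathcal L$. In particular $\varepsilon\le1/P\le1/2$. We claim that $uz\le3e^{-\mathcal L}$ for each prompt. Put $v=sM\nu(p)$ and $h=1-(1-p)^M$. The case $v=0$ is trivial.

Suppose first that $0<v\le1/(8K\mathcal L)$. Tameness gives $\nu(e^{p/(2K\nu(p))})\le2$, so $sMp>1/4$ has probability at most $2e^{-\mathcal L}$. On the complementary event $sh\le1/4$, and Chernoff's bound gives

$$\Pr(s\hat h>1\mid p)\le(e/4)^{r/s}\le e^{-\mathcal L}.$$

Thus $z\le3e^{-\mathcal L}$.

Suppose next that $v>1/(8K\mathcal L)$. For $X\ge0$, Cauchy–Schwarz gives

$$\mathbb E\min(1,X)\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}.$$

Given $p$, the variable $s\hat h$ has mean $sh$ and second moment at most $(sh)^2+sh$. Therefore

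$$\mathbb E[A_a\mid p]\ge\frac{sh}{2+sh}\ge\tfrac16\min(1,sMp),$$

where we used $h\ge\frac12\min(1,Mp)$. The same inequality for $X=sMp$ yields

$$x\ge\frac{v^2}{6(v+2Kv^2)}\ge\frac1{60K\mathcal L}.$$

By Eq. (9), $u\le2e^{-n'x/2}\le2e^{-\mathcal L}$. This proves the claim.

It follows that $s\,\mathbb EV\le2N\,\mathbb E[uz]\le6/P$, and Eq. (10) gives $\mathbb EU\le2S+6/P$. Finally,

$$|I_1|\le4\lambda\sqrt{\bar U}+\lambda^2+\varepsilon+s\bar V+s\lambda^2.$$

Taking expectations, with Jensen's inequality and $s\le6N/n$, proves (b). ∎

## B Lower bounds

This appendix proves Theorem 1(c) and all negative statements of Theorem 2. Suppose that the audits under $\Pi$ and $\Pi'$ are within total variation $1/4$. Under $\Pi$, a certificate then contains both $S$ and $S'$ with probability at least $1-2\delta-1/4$. Hence

$$\mathbb E_\Pi|I|\ge|S-S'|/4.\tag{11}$$

By Pinsker's inequality, a per-prompt $\chi^2$ divergence of at most $1/(8P)$ is enough. Below, $L=NM$ and $c_\tau=\tau/(1+\tau)$. A trap prompt with $\alpha_b\ge0$ and wall $W$ has $p=W\xi^{1/\tau}$, with $\xi$ uniform on $[0,1]$.

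**Planted escapes.** Replace every $\nu$ by $(1-\epsilon)\nu+\epsilon\delta_1$, with $\epsilon=1/(4nP)$. The audit changes with probability at most $1/4$, and $S'=(1-\epsilon)^NS$. This proves the first part of Theorem 1(c). Each class in Theorem 2 contains populations with $S\ge1/4$, so $N=o(nP)$ is necessary.

For the second part, let a fraction $S$ of the prompts be $\delta_0$ and the rest $\delta_1$. Plant escapes only in the former, with $\epsilon=1/(4nPS)\le1/(4N)$. The expected number planted in the audit is $1/4$, and $S-S'\ge N/(8nP)$. Alternatively, raise the fraction to $S+\frac14\sqrt{S/P}$, which has $\chi^2\le1/(8P)$. Applying Eq. (11) to both alternatives completes the proof.

**Too few completions.** Suppose that $L\ge c\,nm\log P$ along a subsequence. Put $D=\lceil2\log P\rceil\le nm$ and $W_*=\kappa D^2/L$. Choose the constant $\kappa>0$ so that $W_*\le D/(4e\,nm)$.

Consider two laws for $W\in[0,W_*]$ with the same first $D$ moments. Each verdict is the product of an independent ${\rm Bernoulli}(W)$ gate and a variable whose joint law with the others does not involve $W$. The gates of one prompt have law $(\delta_0+W(\delta_1-\delta_0))^{\otimes nm}$. Expanding in $W$, the two audits differ in total variation by at most

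$$P\sum_{i>D}\binom{nm}i(2W_*)^i\le P2^{-D}\to0.$$

Let $f_P(w)$ be the failure rate of a prompt with wall $w/L$. Since $N\to\infty$, we have $f_P(w)\to e^{-c_\tau w}$ locally uniformly. By Hahn–Banach duality, the two laws can be chosen so that $|S-S'|$ is twice the error of best uniform approximation of $f_P$ on $[0,\kappa D^2]$ by polynomials of degree $D$.

This error is bounded away from zero. Otherwise, take approximants $\pi_D$ with error tending to zero. The functions $\pi_D(\kappa D^2\sin^2(z/D))$ have exponential type at most $2$ and are bounded by $2$ on the real line. They are therefore bounded by $2e^{2|{\rm Im}\,z|}$ everywhere. By Vitali's theorem their limit $e^{-c_\tau\kappa z^2}$ obeys the same bound, which is false on the imaginary axis. So $NM=o(nm\log P)$ is necessary.

**The glass bound.** Suppose that $N^{2-\theta}\ge cP$ along a subsequence. Let $\nu_e$ and $\nu_h$ be the trap prompts with walls $1/M$ and $1/L$, so that $\nu_h\le N^\tau\nu_e$ as measures. Let $\Pi$ give each weight $1/2$. To obtain $\Pi'$, replace $\nu_h$ by $(1-\epsilon)\nu_h+\epsilon\nu_e$, with $\epsilon=\kappa/N$.

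We may reveal the $n$ values of $p$ to the auditor. Their laws $\mathsf Q$ and $\mathsf Q'$ satisfy

$$\mathsf Q'-\mathsf Q=\tfrac12\big[1-(1-\epsilon)^n\big](\sigma-\nu_h^{\otimes n}),$$

where $\sigma$ is a mixture of products with at least one factor $\nu_e$. Both $\sigma$ and $\nu_h^{\otimes n}$ are probability measures bounded by $2N^\theta\mathsf Q$. Hence

$$\chi^2(\mathsf Q'\|\mathsf Q)\le2n^2\kappa^2N^{\theta-2}\le\frac1{8P}$$

for a small constant $\kappa$. One augmentation with $M$ completions succeeds with probability at most $1/N$ under $\nu_h$, and at least $c_\tau/2$ under $\nu_e$. Thus $\liminf(S-S')\ge(1-e^{-\kappa c_\tau/2})/(2e)>0$, and Eq. (5) is necessary.

**Two augmentations.** Split the trap prompt with wall $1/L$ at its median, into conditional laws $\nu_0$ below and $\nu_1$ above. Put $\nu_t=(1-t)\nu_0+t\nu_1$. Both $\nu_0$ and $\nu_{1/2}$ are trap prompts.

Under $\Pi$, let $t$ be $0$ or $1/2$ with equal probability. Under $\Pi'$, let $t=1/6$ with probability $9/10$ and $t=1$ otherwise. The first two moments of $t$ agree, so for $n=2$ the audits have the same law.

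The failure rate of $\nu_t$ tends to $c\,x^{6t}$ for some $c>0$ and $x\in(0,1)$. Therefore

$$S-S'\to\frac c{10}\,(5-9x+5x^3-x^6).$$

This polynomial has a double zero at $1$ and is strictly convex on $(0,1)$, so the limit is positive. This proves Theorem 2(d). ∎

## C Estimator bounds and rigidity

Zhang et al. (2026) prove a bound of the following form for their Chebyshev estimator. We need it for general bounded polynomials.

**Lemma 3.** *Let $f$ be a real polynomial of degree at most $d\le m/2$, with $|f|\le1$ on $[0,1]$. Then $f(p)$ has an unbiased estimator from $m$ verdicts that is bounded by $Ce^{2d^2/m}$, where $C$ is absolute.*

*Proof.* Write $f(p)=\sum_jc_j\binom mjp^j(1-p)^{m-j}$. The estimator returns $c_j$ when there are $j$ hits. We have $c_0=f(0)$ and $c_m=f(1)$.

For $0<j<m$, put $x=j/m$, $a=xe^{i\varphi}$ and $b=1-x$. Then $c_j\binom mjx^j(1-x)^{m-j}$ is a Fourier coefficient of $\Psi(\varphi)=(a+b)^mf(a/(a+b))$. The trigonometric polynomial $f(\sin^2\vartheta)$ has degree at most $2d$, so for complex $\vartheta$

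$$|f(\sin^2\vartheta)|\le e^{2d|{\rm Im}\,\vartheta|}=\max_\pm|\cos\vartheta\pm i\sin\vartheta|^{2d}.$$

With $v=2\sqrt{x(1-x)}\,|\sin(\varphi/2)|$, this gives

$$|\Psi|\le|a+b|^{m-d}\max_\pm|\sqrt b\pm i\sqrt a|^{2d}\le(1-v^2)^{m/4}(1+v)^d\le e^{2d^2/m-mv^2/8}.$$

The average of $e^{-mv^2/8}$ over $\varphi$ is $O((mx(1-x))^{-1/2})$. By Stirling's formula, $\binom mjx^j(1-x)^{m-j}$ is at least of that order. ∎

For $w,t\in(0,\infty)$, let $\gamma_{w,t}$ be the law on $[0,w]$ with distribution function $(y/w)^t$. The *$k$-point marginal* of a law $\Lambda$ of random probability measures is $\int\nu^{\otimes k}\,d\Lambda(\nu)$.

**Lemma 4.** *Let $\Lambda,\Lambda'$ be laws of random probability measures on $[0,\infty]$. Suppose that $\Lambda$ is carried by point masses and the laws $\gamma_{w,t}$. If the five-point marginals agree, then $\Lambda'=\Lambda$. Three points suffice if $\Lambda$ is carried by $\delta_0$, $\delta_\infty$ and the laws $\gamma_{w,\tau}$ with a single $\tau$.*

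*Proof.* The event $y_1=y_2\ne y_3$ has probability zero under $\Lambda$, hence under $\Lambda'$. So $\Lambda'$-almost every $\nu$ is either a point mass or atomless.

Let $\Phi$ be the distribution function of $\nu$. For $0<a<b<\infty$, consider

$$\big[\Phi(a)\Phi(b)-\Phi(\sqrt{ab})^2\big]^2\,[1-\Phi(b)].$$

This is nonnegative, has degree five in $\nu$, and vanishes $\Lambda$-almost surely. It therefore vanishes $\Lambda'$-almost surely, simultaneously for all rational $a,b$.

For atomless $\nu$, continuity gives $\Phi(a)\Phi(b)=\Phi(\sqrt{ab})^2$ throughout the interval $(0,w)$ where $\Phi<1$. There is no zero of $\Phi$ in this interval, since taking $a$ to be the last zero would contradict the identity. Hence $\log\Phi$ is affine in $\log y$, and $\nu=\gamma_{w,t}$ for some $t>0$. In the single-$\tau$ case, the cubic $[\Phi(a)-(a/b)^\tau\Phi(b)]^2[1-\Phi(b)]$ gives the same conclusion.

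It remains to recover the mixing law from two points. The point masses are read from the diagonal $y_1=y_2$. Under $\gamma_{w,t}$, the variables $\log(w/\max(y_1,y_2))$ and $|\log(y_1/y_2)|$ are independent exponentials with rates $2t$ and $t$. The off-diagonal law therefore determines

$$\int w^{ix}\,\frac{2t}{2t+ix}\,e^{-tv}\,d\Lambda(w,t)\qquad(x\in\mathbb R,\ v\ge0).$$

Uniqueness of Laplace transforms in $t$, and then of Fourier transforms in $\log w$, determines the law of $(w,t)$. ∎

## D Attaining the horizon

This appendix proves the positive statements of Theorem 2. Eq. (4) holds in all of them. We write $x\wedge y=\min(x,y)$.

### D.1 The certificate

A *statistic* is a function $X$ of the verdicts of one prompt. Each statistic used below is specified by $(P,n,m,N,M)$ and finitely many rational parameters. We set it to zero for designs where it is undefined. Allowing all parameter values gives a countable list whose labels depend neither on $P$ nor on the class.

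Enumerate the normalized positive and negative parts $X_\pm/\|X\|_\infty$ as $X_1,X_2,\dots$. Retain every population $\Pi'$ that satisfies

$$\big|\sqrt{\bar X_i}-\sqrt{\mathbb E'X_i}\big|\le\sqrt{\log(4i^2/\delta)/P}\qquad\text{for all }i.$$

Let $I_2$ be the smallest closed interval containing the retained failure rates. By Eq. (8) and a union bound, $I_2$ is a certificate.

Fix $\delta'>0$. With probability at least $1-\delta'$, the true population $\Pi$ satisfies the same inequalities with $\delta'$ in place of $\delta$. On that event every retained $\Pi'$ satisfies, for every statistic,

$$|\mathbb E'X-\mathbb EX|\le C_X\Big(\sqrt{\|X\|_\infty\,\mathbb E|X|/P}+\|X\|_\infty/P\Big).\tag{12}$$

Here $C_X$ depends only on $\delta$, $\delta'$ and the label of $X$. Since $|I_2|\le1$ and $\delta'$ is arbitrary, it suffices to prove the following.

*If $\Pi$ ranges over a sequence in the class and $\Pi'$ over any sequence satisfying Eq. (12), then $S'-S\to0$.*

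We may pass to subsequences, so we assume that $n$ is constant or tends to infinity.

### D.2 Blocks and rescaling

If $n$ is constant, take $k=n$. Otherwise fix $k\ge5$ with $(k-1)\tau>1$, or $k=5$ for $\mathcal G$. Form $k$ blocks of $g=\lfloor n/k\rfloor$ augmentations. The $i$th verdict of a block is a hit if any member has a hit in position $i$.

A block acts as one augmentation with success probability $1-\prod_a(1-p_a)$. Eq. (2) holds for blocks with the real exponent $N/g$. From now on $p$ and $\nu$ refer to blocks, and $N$ stands for $N/g$. Put

$$L=NM,\qquad y=Lp,\qquad u=L/m.$$

Then $N\to\infty$, $N=o(P)$ and $u=o(\log P)$. Since $m\ge\log P$, also $\sqrt L=o(m)$.

**The wall.** For a trap prompt put $w=L(1\wedge gW)$, so that $y\le w$. For $t\in(0,1)$ with $t\le\tau_b$, and all $x>0$,

$$\nu(1\wedge x/y)\le C_t\,(x/w)^t.\tag{13}$$

To see this, let $\Sigma=\sum_ap_a$ over the block. If $p\le v<1/2$, then $\Sigma\le2v$, so at least half of the $p_a$ are at most $4v/g$. Markov's inequality bounds the probability of this by $2(4v/(gW))^t$. Thus $\Pr(y\le v)\le2(4v/w)^t$ for all $v>0$, the bound being trivial for $v\ge L/2$. Integration gives Eq. (13).

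**Truncated means.** Define $G_j=(L/j)[1-(1-p)^j]$. It increases in $p$, decreases in $j$, and satisfies

$$y-\frac{jy^2}{2L}\le G_j\le y\wedge\frac Lj.\tag{14}$$

Consequently, if $L/j\to\infty$ and $Y$ is fixed, then uniformly in $p$

$$G_j=y\wedge Y+(G_j-Y)_++o(1).\tag{15}$$

For $j\le m$, let $\hat G_j$ be $L/j$ times the fraction of $j$-subsets of the verdicts that contain a hit. It is unbiased for $G_j$. It decreases in $j$, because in a random ordering the probability that the first hit has position $i$ decreases in $i$. So $0\le\hat G_M-\hat G_j\le N$ for $M\le j\le m$.

### D.3 The bulk of the distribution

View each $\nu$ as a law of $y\in[0,\infty]$. By compactness, we may assume that the laws of $\nu$ under $\Pi$ and $\Pi'$ converge weakly to $\Lambda$ and $\Lambda'$.

The limit $\Lambda$ satisfies the hypothesis of Lemma 4.

- If $n$ is constant, then $y=L\wedge(Le^{-\alpha_b}\xi^{1/\tau_b})$, and the cap at $L$ disappears in the limit. The pair $(Le^{-\alpha_b},\tau_b)$ is tight in $[0,\infty]\times(0,\infty]$, where the law of $w\xi^{1/t}$ depends continuously on $(w,t)$. For $\mathcal T_{=\tau}$ this gives the single-$\tau$ case.
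- If $n\to\infty$, then $L(1-e^{-\Sigma})\le y\le L\Sigma$. Given the prompt, ${\rm Var}\,\Sigma\le(\mathbb E\Sigma)^2(1+1/\tau_b)/g$. So $\Lambda$ is carried by point masses.

For an integer $R\ge1$, put $d=\lceil\sqrt{L/R}\rceil$ and define the Fejér polynomial

$$F_R(p)=\frac{\sin^2(d\vartheta)}{d^2\sin^2\vartheta},\qquad p=\sin^2\vartheta.$$

It has degree $d-1$ and satisfies $0\le F_R\le1\wedge R/y$. Moreover $F_R(p)-\phi_R(y)\to0$ uniformly, where $\phi_R(y)=(R/y)\sin^2\sqrt{y/R}$.

By Lemma 3, any fixed product of these polynomials has an unbiased estimator bounded by $Ce^{Cu}=P^{o(1)}$. Multiply one such estimator from each block and apply Eq. (12), whose right side tends to zero. The functions $\phi_R$ separate the points of $[0,\infty]$. By Stone–Weierstrass, $\Lambda$ and $\Lambda'$ have the same $k$-point marginal. Lemma 4 now gives

$$\Lambda'=\Lambda.\tag{16}$$

### D.4 Reduction to hidden escapes

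For $B,R\ge1$, let $\mathcal E$ be the event $\nu(y\wedge R)\le B$. It suffices to show that for each $B$ there is an $R$ with

$$\lim_{Y\to\infty}\limsup_{P\to\infty}\;\mathbb E'\big[\nu((G_M-Y)_+)\,\mathbf 1_{\mathcal E}\big]=0.\tag{17}$$

Indeed, $S'=\mathbb E'(1-\nu(G_M)/N)^N=\mathbb E'e^{-\nu(G_M)}+o(1)$. For $Y\ge R$, Eq. (15) gives

$$\big|S'-\mathbb E'e^{-\nu(y\wedge Y)}\big|\le e^{-B}+\mathbb E'\big[\nu((G_M-Y)_+)\mathbf 1_{\mathcal E}\big]+o(1).$$

The same holds for $\Pi$, which is itself an admissible choice of $\Pi'$. By Eq. (16) the two truncated expectations have the same limit. Letting $Y$ and then $B$ tend to infinity gives $S'-S\to0$.

Put $\ell=\lfloor(m/2)\wedge(L/R)\rfloor$, and recall that $Q_j=\nu((1-p)^j)$. Both $\phi_R(y)$ and $(1-p)^\ell$ are at least $1-(y\wedge R)/R$. So on $\mathcal E$,

$$\nu(F_R)\ge1-B/R-o(1),\qquad Q_\ell\ge1-B/R.\tag{18}$$

Below, $Y$ is an integer, and constants may depend on $R$ but not on $Y$ or $P$.

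### D.5 The liquid phase and the five-parameter law

We use the following bound: for some $\kappa\in(1,2]$ and all $x\ge1$,

$$\mathbb E\big[w^\kappa\,\nu(1\wedge x/y)^{k-1}\big]\le Cx^\kappa.\tag{19}$$

In case (a) it follows from Eq. (13) with $t=\tau\wedge\frac3{2(k-1)}$ and $\kappa=(k-1)t$.

In case (c), $w\le Lge^{-\alpha_b}$. If $\mu_\alpha-\log(Lg)$ is bounded below, then $\mathbb Ew^2$ is bounded and Eq. (19) holds with $\kappa=2$. Otherwise we may assume that this difference tends to $-\infty$. Then $y\to\infty$ in probability, so $\Lambda=\Lambda'$ is carried by $\delta_\infty$. By Eq. (15), both $S$ and $S'$ tend to zero and we are done.

Take $R\ge4B$ and $j_0=\lceil L/P^{1/4}\rceil$. Eventually $j_0\le m$, and $L/j_0\to\infty$. We split

$$(G_M-Y)_+\le(G_{j_0}-Y)_++(G_M-G_{j_0})_+.$$

**Moderate escapes.** Put $\omega=\nu(F_R)^{k-1}$. The product of $\hat G_{j_0}$ on one block and estimators of $F_R$ on the others has conditional mean $\nu(G_{j_0})\omega$. It is bounded by $P^{1/4+o(1)}$. By Eq. (12), its means under $\Pi$ and $\Pi'$ differ by $o(1)$. By Eq. (16), so do the means of $\nu(y\wedge Y)\omega$. Subtracting and using Eq. (15),

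$$\mathbb E'\big[\nu((G_{j_0}-Y)_+)\,\omega\big]=\mathbb E\big[\nu((G_{j_0}-Y)_+)\,\omega\big]+o(1)\le CY^{1-\kappa}+o(1).$$

The last step uses $(G_{j_0}-Y)_+\le w^\kappa Y^{1-\kappa}$ and Eq. (19).

**Large escapes.** The second term vanishes unless $M<j_0$. In that case $j_0\le2L/P^{1/4}$, and Eq. (14) gives

$$G_M-G_{j_0}\le y\wedge(y^2P^{-1/4})\le y^\kappa P^{(1-\kappa)/4}.$$

Let $X$ be $\hat G_M-\hat G_{j_0}$ on one block, times the indicator that the other blocks have no hit in their first $\ell$ verdicts. Then $0\le X\le N$, and its conditional mean is $\nu(G_M-G_{j_0})Q_\ell^{k-1}$.

We have $(1-p)^\ell\le1\wedge x/y$ with $x=L/\ell\le4(u+R)$. Eq. (19) therefore gives

$$\mathbb EX\le C(u+R)^\kappa P^{(1-\kappa)/4}\to0.$$

Since $N=o(P)$, Eq. (12) gives $\mathbb E'X\to0$.

By Eq. (18), both $\omega$ and $Q_\ell^{k-1}$ are eventually at least $2^{1-k}$ on $\mathcal E$. This proves Eq. (17), and with it Theorem 2(a) and (c).

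### D.6 The glass phase

Now $g=1$, $w=LW$, $\tau\le1/2$ and $m\ge L$. Take $R\ge2$, so that $\ell=\lfloor L/R\rfloor$. Put $v=\ell W$, so that $w\le2Rv$. Prompts with $W=0$ contribute nothing below.

We estimate $Q_j$ and $H_j=\nu(jp(1-p)^{j-1})$ by the indicators of no hit, and of exactly one hit, in the first $j$ verdicts. A trap prompt has density proportional to $p^{\tau_b-1}$ on $(0,W)$, and integration by parts gives Eq. (7). A possible atom at $p=1$ contributes to neither side. Also, by Eq. (13),

$$Q_j+H_j\le C(jW)^{-\tau}\qquad(j\ge2).\tag{20}$$

Let $\Gamma=G_M-G_{\lceil L/Y\rceil}$. For large $P$, its estimator $\hat G_M-\hat G_{\lceil L/Y\rceil}$ lies in $[0,N]$, and $(G_M-Y)_+\le\Gamma$. For trap prompts, Eq. (14) gives

$$\nu(\Gamma)\le Cv^2/Y,\qquad\nu(\Gamma)\le w\wedge N\le Cv^\theta N^{1-\theta}.\tag{21}$$

To prove Eq. (17), we construct a weight $\omega\ge0$ that is bounded below on $\mathcal E$ and satisfies

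$$\mathbb E'[\nu(\Gamma)\,\omega]\le C/Y+o(1).\tag{22}$$

Fix a rational $\zeta\in(0,\tau/2]$. By Eq. (18) and $H_\ell\le1-Q_\ell$, we can choose $R$ so that on $\mathcal E$

$$Q_\ell\ge1/2,\qquad H_\ell\le\zeta Q_\ell.\tag{23}$$

**A common rate.** Take $\omega=(H_\ell-\tau Q_\ell)^2Q_\ell^{n-3}$, which is bounded below on $\mathcal E$ by Eq. (23). Under $\Pi$, Eq. (7) gives $\omega\le e^{-2v}$. So $\mathbb E[\nu(\Gamma)\omega]\le C/Y$.

Expanding the square writes $\nu(\Gamma)\omega$ as a linear combination of the conditional means of three statistics that do not depend on $\tau$. Each uses separate augmentations for its $n$ factors and lies in $[0,N]$. By Eqs. (20) and (21), each has mean at most $CN^{1-\theta}$ under $\Pi$. The right side of Eq. (12) is therefore

$$O\Big(\sqrt{N^{2-\theta}/P}+N/P\Big)=o(1).$$

This proves Eq. (22) for $\mathcal T_{=\tau}$.

**Unequal rates.** We eliminate the unknown $\tau_b$ by comparing different numbers of completions. Fix a rational $A$ with $(1-\theta)/\tau<A\le1/\tau$, and put $\ell'=\lfloor\ell N^A\rfloor\le m$. Let

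$$h_j=\prod_{i=\ell+1}^j(1+\zeta/i)\le(j/\ell)^\zeta.$$

Define

$$\Delta=\sum_{j=\ell+1}^{\ell'}\frac{h_{j-1}}j\,(Q_\ell H_j-H_\ell Q_j)+h_{\ell'}Q_\ell Q_{\ell'},\qquad\omega=\Delta^2Q_\ell^{n-5}.$$

For every $\nu$ we have $H_j=j(Q_{j-1}-Q_j)$, and hence

$$\frac{h_{j-1}}j(H_j-\zeta Q_j)=h_{j-1}Q_{j-1}-h_jQ_j.$$

On $\mathcal E$, Eq. (23) and telescoping give $\Delta\ge Q_\ell^2\ge1/4$. So $\omega$ is bounded below there.

For a trap prompt, Eqs. (7) and (20) give

$$|Q_\ell H_j-H_\ell Q_j|=\big|H_j(1-W)^\ell-H_\ell(1-W)^j\big|\le Ce^{-v/2}(jW)^{-\tau}.$$

Summing over $j$ with $\zeta\le\tau/2$,

$$|\Delta|\le Cv^{-\tau}e^{-v/2}+CN^{-A\tau/2}v^{-2\tau},\qquad\omega\le Cv^{-2\tau}e^{-v}+CN^{-A\tau}v^{-\theta}.$$

Apply the first bound of Eq. (21) to the first term, and the second bound to the second. This gives

$$\mathbb E[\nu(\Gamma)\omega]\le C/Y+CN^{1-\theta-A\tau}=C/Y+o(1).$$

Let $X$ be the product estimator of $\nu(\Gamma)\omega$. It uses one augmentation for $\Gamma$, two for each copy of $\Delta$, and one for each remaining $Q_\ell$. The estimator of $\Delta$ is bounded by $CN^{A\zeta}$. It vanishes unless both of its augmentations have at most one hit in their first $\ell$ verdicts. By Eqs. (20) and (21),

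$$\|X\|_\infty\le CN^{1+2A\zeta},\qquad\mathbb E|X|\le CN^{1-\theta+2A\zeta}.$$

Since $N\le N^{2-\theta}\le P^{1-\epsilon}$, the right side of Eq. (12) is $O(P^{2A\zeta-\epsilon/2})$. The choice of $A$ did not depend on $\zeta$, so we may take $\zeta<\epsilon/(4A)$ from the start. This proves Eq. (22) for $\mathcal T_{\ge\tau}$ and completes the proof of Theorem 2. ∎

## E Notation

| Symbol | Meaning |
|---|---|
| $P,n,m$ | audited prompts, augmentations per prompt, completions per augmentation |
| $N,M$ | the attacker's two budgets |
| $\nu,\Pi,S$ | law of $p$ for one prompt, law of $\nu$, attack failure rate |
| $W,\tau_b$ | wall $\min(1,e^{-\alpha_b})$ and reduced temperature $\beta_bT$ |
| $\theta$ | $(n-1)\tau$, equal to $1$ at the transition |
| $Q_j,H_j$ | probability of no hit, and of exactly one hit, in $j$ completions |
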